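# Pointing Almost Exactly: The Sharp Cost of Moment Preservation in Multi-Output Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The POINT head predicts a distribution over the labeled rows in its context. It is trained against a teacher whose barycenter equals the target, or the target's projection onto the hull of the support labels. This constraint protects the predicted mean. We determine what it costs the predicted distribution. Consider $S$ exchangeable, bounded support labels in dimension $m\ge3$, and allow the teacher an average barycenter defect $\beta$. The best worst-case Wasserstein error of the population-optimal predictor then has order

$$S^{-1/m}+\min\{1,\;S^{-1}\beta^{-(m-2)/2}\}.$$

Exact teachers therefore have constant worst-case error. Capping the norm of POINT's exponential tilt attains the whole curve, and a single cap is optimal for both the distribution and the mean. We also settle when the factor $\log S$ in POINT's smoothing bound is needed. On average over covered targets, it can be removed from the Wasserstein guarantee for one or two outputs, but not for three.

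## 1 Introduction

POINT (Anonymous, 2027) uses the support set as the output space of a tabular in-context learner. Its objective, POINT-CE, is a cross-entropy against a Gaussian teacher that is tilted until its mean matches the target. For scalar labels, this is known to recover the conditional distribution up to errors for resolution, smoothing and coverage. The same teacher is proposed for vector labels, with a guarantee only for the mean.

On a line, an in-range target is always an average of its two neighbors. In higher dimension, nearby labels may miss the target by a tiny amount, and correcting that miss can move most of the teacher's mass far away. This raises a quantitative question: *how exactly can a teacher preserve the target before it stops teaching the right distribution?*

We give three results.

- **A sharp frontier.** For every $m\ge3$, we find the optimal trade-off between barycenter defect and distributional error over all teachers, up to constants depending only on $m$.
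- **An optimal teacher.** A norm constraint on the tilt attains the frontier. One choice gives the optimal distributional rate together with a worst-case mean error within a factor $1+o(1)$ of the best possible for any pointer.
- **A threshold for smoothing.** For covered targets, Gaussian smoothing of width $\sigma$ contributes $O(\sigma)$ to the average Wasserstein bound when $m\le2$. For $m\ge3$, it can contribute order $\min\{1,\sigma\sqrt{\log S}\}$ even when the query label appears in the support.

## 2 Related work

**Moment-preserving weights.** POINT's Gaussian teacher coincides with the local maximum-entropy weights of Arroyo & Ortiz (2006), whose zero-width limit is Delaunay interpolation. Pagès & Wilbertz (2010) show that exact mean preservation is compatible with error $S^{-1/m}$ when the atoms are optimized. Belkin et al. (2018) study simplicial interpolation on sampled atoms under regularity assumptions. Our atoms are sampled from an arbitrary law.

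**Relaxed constraints.** Softening a barycenter constraint is an established idea. It appears in maximum-entropy interpolation (Gupta et al., 2006) and penalized synthetic control (Abadie & L'Hour, 2021). Dudík et al. (2007) describe its duality with regularizing the multiplier. Our contribution is the amount of relaxation that is necessary and sufficient, for which we know of no earlier result.

**Convex approximation.** We use the classical packing arguments that push points along normals (Dudley, 1974) or parametrize a monotone relation by midpoints (Minty, 1962). Our hull-distance lemma is a variant of the vertex-removal bound of Reisner et al. (2001). Playing a body against its polar through the volume product follows Arya et al. (2023). The additional step here uses the small total volume of the Voronoi cells of non-vertices. It improves the exponent of the tilt from the classical $(m-1)/2$ to the sharp $(m-2)/2$.

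## 3 A teacher with a capped tilt

### 3.1 Episodes and error measures

Let $B$ be the closed unit ball of $\mathbb R^m$, and let $S\ge2$. An *episode* consists of a context $\mathcal C$, containing covariates and support labels $Y_1,\dots,Y_S$, and a query label $Y$. We assume only that $(Y,Y_1,\dots,Y_S)$ is exchangeable with values in $B$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $m$.

A *teacher* is a measurable rule $q=q(\mathcal C,Y)$ with values in the probability simplex over support rows. The conditional POINT-CE risk is minimized by $\pi=\mathbb E[q\mid\mathcal C]$, and a prediction $p$ has excess risk $\mathrm{KL}(\pi\|p)$ (Anonymous, 2027, Theorem 4.1). Write $F_p=\sum_ip_i\delta_{Y_i}$, and let $F^*$ be the law of $Y$ given $\mathcal C$.

Let $\bar Y$ be the projection of $Y$ onto $\mathcal H=\operatorname{conv}\{Y_1,\dots,Y_S\}$, and put $d=\|Y-\bar Y\|$. The target is *covered* if $d=0$. Define the teacher's *defect* $b$ and its *spreads* $s,v$ by

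$$b=\Big\|\sum_iq_iY_i-\bar Y\Big\|,\qquad s=\sum_iq_i\|Y_i-\bar Y\|,\qquad v=\sum_iq_i\|Y_i-\bar Y\|^2 .$$

A teacher is *exact* if $b=0$ always. Coupling $Y$ with a row drawn from $q$ gives

$$\mathbb E\,W_1(F_\pi,F^*)\le\mathbb Es+\mathbb Ed,\qquad \mathbb E\Big\|\sum_i\pi_iY_i-\mathbb E[Y\mid\mathcal C]\Big\|\le\mathbb Eb+\mathbb Ed. \tag{1}$$

An episode is *noiseless* if each covariate equals its row's label. In that case $W_1(F_\pi,F^*)=\sum_iq_i\|Y_i-Y\|$. We state results for $\pi$. They transfer to any $p$ because Pinsker's inequality gives $W_1(F_p,F_\pi)\le\sqrt{2\,\mathrm{KL}(\pi\|p)}$.

### 3.2 Capping the tilt

For $\sigma,R>0$, the *capped teacher* minimizes

$$v(q)+2R\,b(q)-2\sigma^2H(q), \tag{2}$$

where $H$ is Shannon entropy. Put $f_{z,t}(x)=\|x-z\|^2-2\langle t,x-z\rangle$. Since $v+2Rb=\max_{\|t\|\le R}\sum_iq_if_{\bar Y,t}(Y_i)$, the minimax theorem gives

$$q_i=Z^{-1}e^{-f_{\bar Y,t}(Y_i)/2\sigma^2},\qquad \psi:=v+2Rb=\sum_iq_if_{\bar Y,t}(Y_i), \tag{3}$$

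where $t$ minimizes the normalizer $Z$ over $\|t\|\le R$. This is POINT's teacher with its tilt $\lambda=t/\sigma^2$ restricted to a ball. As $R\to\infty$, compactness and strict convexity show that it converges to the *exact Gaussian teacher*, which minimizes $v-2\sigma^2H$ subject to $b=0$.

The corresponding resolution is

$$\rho^R=\min_q\,(v+2Rb)=\max_{\|t\|\le R}\min_if_{\bar Y,t}(Y_i). \tag{4}$$

It is at most POINT's resolution $\rho=\min\{v(q):b(q)=0\}$. The minimum of (2) equals $-2\sigma^2\log Z$, and $0\le H\le\log S$. Hence

$$-2\sigma^2\log Z\le\rho^R,\qquad \psi\le\rho^R+2\sigma^2\log S. \tag{5}$$

## 4 What moment preservation costs

All proofs are in Appendix A.

### 4.1 The frontier between defect and distribution

Call a teacher *$\beta$-accurate* if $\mathbb Eb\le\beta$ under every episode law. Let $\mathcal E_m(S,\beta)$ be the infimum, over such teachers, of the supremum of $\mathbb E\,W_1(F_\pi,F^*)$ over episode laws.

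**Theorem 4.1 (Sharp frontier).** *For $m\ge3$, $S\ge2$ and $\beta\ge0$,*

$$\mathcal E_m(S,\beta)\asymp S^{-1/m}+\min\Big\{1,\ \frac1{S\,\beta^{(m-2)/2}}\Big\},$$

*where the minimum is $1$ at $\beta=0$. The lower bound holds for noiseless i.i.d. episodes, even if the defect is charged only on covered targets.*

Reducing the defect does not affect the rate until $\beta\asymp S^{-2(m-1)/(m(m-2))}$. Below that level the distributional error grows, and at $\beta\asymp S^{-2/(m-2)}$ it is constant. The lower bound applies to every teacher, so uniform or distilled reference distributions cannot avoid it.

### 4.2 One cap is optimal for both readouts

**Theorem 4.2 (Capped teacher).** *For $m\ge3$ and every episode law,*

$$\mathbb E[v+2Rb]\le C\Big[S^{-2/m}+\Big(\frac{R^{m-2}}{S^2}\Big)^{1/(m-1)}+\sigma^2\log\min\Big\{S,\,2+\frac R\sigma\Big\}\Big].$$

The middle term produces the frontier. The last term shows that, at fixed $\sigma$ and $R$, the smoothing cost stays bounded as the context grows.

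Let $D_S$ be the supremum of $\mathbb Ed$ over episode laws. Every pointer has its mean in $\mathcal H$, so noiseless episodes force its worst-case mean error to be at least $D_S$.

**Corollary 4.3 (Simultaneous optimality).** *Let $m\ge3$, $R=S^{2/(m(m-2))}$ and $\sigma^2\le S^{-2/m}/\log S$. Then $D_S\asymp S^{-2/(m-1)}$, and under every episode law the capped teacher gives*

$$\mathbb E\,W_1(F_\pi,F^*)\le CS^{-1/m},\qquad \mathbb E\Big\|\sum_i\pi_iY_i-\mathbb E[Y\mid\mathcal C]\Big\|\le\Big(1+CS^{-\frac2{m(m-1)(m-2)}}\Big)D_S .$$

### 4.3 When smoothing needs a logarithm

The pointwise bound $s^2\le\rho+2\sigma^2\log S$ underlies POINT's Wasserstein guarantee. It suggests that the width must shrink as the context grows. On average, this depends on the dimension.

**Theorem 4.4 (Smoothing threshold).** *Consider the exact Gaussian teacher.*

*(a) If $m\le2$, then for every episode law,*

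$$\mathbb E[s^2\mathbf 1_{Y\in\mathcal H}]\le2\,\mathbb E[\rho\,\mathbf 1_{Y\in\mathcal H}]+C\sigma^2 .$$

*(b) If $m\ge3$, $S\ge C$ and $\sigma>0$, there is a noiseless i.i.d. episode law under which $Y$ equals a support label with probability at least $1-e^{-c\sqrt S}$, yet*

$$\mathbb E\,W_1(F_\pi,F^*)\ge c\min\{1,\sigma\sqrt{\log S}\}.$$

For scalar labels, $s=0$ on uncovered targets, and $\rho\le\Delta_S^2/4$ when $\Delta_S$ is the largest gap between support labels. Part (a) therefore gives

$$\mathbb E\,W_1(F_\pi,F^*)\le\sqrt{\mathbb E\Delta_S^2/2+C\sigma^2}+\mathbb Ed .$$

This is an averaged form of Equation 15 of Anonymous (2027) without its logarithm.

## 5 Examples with three outputs

Exactness can fail under a single simple law. It suffices to predict an angle, encoded by its cosine and sine, along with one more number.

**Proposition 5.1 (An angle and a scalar).** *Let rows be noiseless and i.i.d. with label $\frac12(\cos\Theta,\sin\Theta,V)$, where $(\Theta,V)$ is uniform on $[0,2\pi)\times[-1,1]$. For every $S\ge4$, every exact teacher has $\mathbb E\,W_1(F_\pi,F^*)\ge c$.*

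Table 1 shows what the cap guarantees on this law and all others.

*Table 1: Upper bounds, up to constants, for $m=3$ and $\sigma^2\le S^{-2/3}/\log S$. Each Wasserstein bound is optimal in the worst case at the stated defect.*

| Cap $R$ | Average defect | Average $W_1$ error |
|---|---|---|
| $1$ | $S^{-2/3}$ | $S^{-1/3}$ |
| $S^{2/3}$ | $S^{-4/3}$ | $S^{-1/3}$ |
| $S$ | $S^{-3/2}$ | $S^{-1/4}$ |
| $\infty$ (POINT) | $0$ | $1$ |

## 6 Conclusion

With three or more outputs, exact moment preservation can prevent a pointer from learning the target distribution. A defect of lower order than the unavoidable hull error restores the optimal rate. Obtaining it requires one norm constraint in the convex problem that already defines the teacher.

## A Proofs

We use the following volume-product inequality (Bourgain & Milman, 1987; in this form, Lemma 5 of Arya et al., 2023). If a convex body $D\subset\mathbb R^m$ has $0$ in its interior and $D^\circ=\{w:\langle w,u\rangle\le1\ \text{for all }u\in D\}$, then $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge c$.

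### A.1 A packing inequality for non-vertices

**Lemma A.1.** *Let $m\ge3$, let $P\subset B$ be finite, and let $I\subset P$ contain no vertex of $\operatorname{conv}P$. Suppose each $z\in I$ has a number $r_z>0$ and a vector $t_z$ with $\|t_z\|\le R$ such that*

$$f_{z,t_z}(x)\ge r_z\quad\text{for all }x\in P\setminus\{z\}. \tag{6}$$

*If $|I|\le n$, then*

$$\frac1n\sum_{z\in I}r_z\le C\big[n^{-2/m}+(R^{m-2}/n^2)^{1/(m-1)}\big].$$

*Proof.* Each $z\in I$ is a convex combination of other points of $P$. Averaging (6) over that combination gives $r_z\le1-\|z\|^2\le1$.

**Step 1: small tilts.** Adding (6) for the pairs $(z,z')$ and $(z',z)$ gives

$$\big\|z+\tfrac12t_z-z'-\tfrac12t_{z'}\big\|^2\ge\|z-z'\|^2+\langle t_z-t_{z'},z-z'\rangle\ge\tfrac12(r_z+r_{z'}).$$

The open balls with centers $z+t_z/2$ and radii $\sqrt{r_z}/2$ are therefore disjoint. Those with $\|t_z\|\le3$ lie in $3B$, so

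$$\sum_{\|t_z\|\le3}r_z^{m/2}\le6^m. \tag{7}$$

Now fix $T\ge3$, and let $I_T=\{z\in I:T<\|t_z\|\le2T\}$.

**Step 2: non-vertices have little Voronoi volume.** For every $z\in P$, put

$$U_z=\{w\in2TB:\ 2\langle w,x-z\rangle\le\|x-z\|^2\ \text{for all }x\in P\}.$$

The sets $z+U_z$ lie in distinct Voronoi cells and in $(2T+1)B$. Each $w\in2TB$ belongs to $U_z$ for a vertex $z$ maximizing $\langle w,\cdot\rangle$. The vertices thus account for volume at least $\operatorname{vol}(2TB)$, and

$$\sum_{z\in I_T}\operatorname{vol}(U_z)\le\operatorname{vol}((2T+1)B)-\operatorname{vol}(2TB)\le CT^{m-1}. \tag{8}$$

**Step 3: a small cell gives a large tube.** Fix $z\in I_T$, and write $t=t_z$, $r=r_z$. For $x\in P\setminus\{z\}$, (6) gives

$$g(x):=\|x-z\|^2-\langle t,x-z\rangle\ge\tfrac12\big(r+\|x-z\|^2\big).$$

Define

$$D_z=\operatorname{conv}\Big(T^{-1}B\ \cup\ \Big\{\frac{2(x-z)}{g(x)}:x\in P\setminus\{z\}\Big\}\Big).$$

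If $w\in D_z^\circ$, then $\|w\|\le T$ and $2\langle w,x-z\rangle\le g(x)$. Thus $t/2+D_z^\circ\subset U_z$, and $\operatorname{vol}(D_z)\operatorname{vol}(U_z)\ge c$.

The lower bound on $g$ implies $g(x)\ge\sqrt r\,\|x-z\|$. It also implies $|\langle t,x-z\rangle|=\big|\|x-z\|^2-g(x)\big|\le g(x)$. Consequently,

$$\|u\|\le2/\sqrt r,\qquad|\langle t,u\rangle|\le2\qquad\text{for all }u\in D_z. \tag{9}$$

With $\eta=1/64$, define the tube

$$A_z=\{z+\eta ru+at:\ u\in D_z,\ 1/(2T)\le a\le1/T\}\subset4B.$$

By (9), $D_z$ has width at most $4/T$ in direction $t$. Its projection onto $t^\perp$ therefore has $(m-1)$-volume at least $T\operatorname{vol}(D_z)/4$. The segment traced by $at$ has length at least $1/2$. Hence $\operatorname{vol}(A_z)\ge(\eta r)^{m-1}T\operatorname{vol}(D_z)/8$, and

$$\operatorname{vol}(A_z)\operatorname{vol}(U_z)\ge cTr_z^{m-1}. \tag{10}$$

**Step 4: the tubes are disjoint.** Take distinct $z,z'\in I_T$, and use primes for the objects of $z'$. Put $\Delta=\|z-z'\|$, $\xi=z+\eta ru$ and $\xi'=z'+\eta r'u'$, with $u\in D_z$ and $u'\in D_{z'}$. We claim that

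$$2\langle t,\xi'-z\rangle\le(1+4\eta)\Delta^2-(1-4\eta)r+8\eta r'. \tag{11}$$

It suffices to check the generators of $D_{z'}$. If $\|u'\|\le1/T$, then (6) bounds the left side by $\Delta^2-r+4\eta r'$.

Otherwise $\xi'=(1-\kappa)z'+\kappa x$ for some $x\in P$, where $\kappa=2\eta r'/g'(x)$. Here $\kappa\le4\eta$ and $\kappa\|x-z'\|^2\le4\eta r'$. Since $f_{z,t}\ge0$ on all of $P$, the left side is at most

$$(1-\kappa)(\Delta^2-r)+\kappa\|x-z\|^2\le(1+\kappa)\Delta^2-(1-\kappa)r+2\kappa\|x-z'\|^2.$$

This proves (11).

Put $X=\|\xi-\xi'\|^2$. By (9), $2\langle t,\xi-z\rangle\ge-4\eta r$ and $\Delta^2\le2X+16\eta^2(r+r')$. Combining these with (11) gives

$$2\langle t,\xi-\xi'\rangle\ge\tfrac34r-\tfrac14r'-3X.$$

The same holds with primed and unprimed objects exchanged. Suppose $\xi+at=\xi'+a't'$ with $a,a'\in[1/(2T),1/T]$. Adding the two inequalities with weights $a,a'$ yields

$$-2X\ge\tfrac14\big[(3a-a')r+(3a'-a)r'\big]-3(a+a')X>-\tfrac6TX\ge-2X,$$

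a contradiction.

**Step 5: summation.** Step 4 gives $\sum_{I_T}\operatorname{vol}(A_z)\le C$. By (8), (10) and Cauchy–Schwarz,

$$\sum_{z\in I_T}r_z^{(m-1)/2}\le CT^{(m-2)/2}.$$

Summing over $T=3\cdot2^k<R$ gives $\sum_{\|t_z\|>3}r_z^{(m-1)/2}\le CR^{(m-2)/2}$. Apply Hölder's inequality to this sum and to (7). ∎

### A.2 Leave-one-out bounds

Fix $y_0,\dots,y_S\in B$, with repetitions allowed, and put $n=S+1$. A subscript $j$ denotes a quantity computed with $y_j$ as query and the other labels as support. The Gaussian teachers treat support rows symmetrically. By exchangeability, it therefore suffices to bound averages over $j$.

Put $\nu_j=(y_j-\bar y_j)/d_j$, or $\nu_j=0$ if $d_j=0$. The projection property gives

$$\langle\nu_j,y_i-\bar y_j\rangle\le0\qquad(i\ne j). \tag{12}$$

Partition the unit sphere into at most $C$ pieces of diameter at most $1$. The *type* of $j$ is the piece containing $\nu_j$, with one extra type for $\nu_j=0$. Nonzero normals of the same type have inner product at least $1/2$.

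**Lemma A.2.** *For $m\ge3$,*

$$\mathbb E\rho^R\le C\big[S^{-2/m}+(R^{m-2}/S^2)^{1/(m-1)}\big],\qquad\mathbb Ed\le CS^{-2/(m-1)}.$$

*Proof.* Take a maximizer in (4) for index $j$, add $(2R+4)\nu_j$ to it, and call the result $\tau_j$. Write $\phi_j=f_{\bar y_j,\tau_j}$. By (12), $\phi_j(y_i)\ge\rho_j^R$ for $i\ne j$. If $k\ne j$ has the same type as $j$, then

$$\phi_j(y_k)-\phi_j(\bar y_k)=d_k\langle\nu_k,\ y_k+\bar y_k-2\bar y_j-2\tau_j\rangle\le d_k\big(4+2R-(2R+4)\big)=0.$$

Thus $\phi_j(\bar y_k)\ge\rho_j^R$ as well.

By Carathéodory's theorem, $\bar y_j$ is a convex combination of at most $m+1$ labels with indices other than $j$. Join $j$ to those indices. Every subgraph of the resulting graph has average degree at most $2m+2$, so the graph has a proper coloring with $2m+3$ colors.

Let $J$ consist of the indices of one color and one type with $\rho_j^R>0$. Put

$$I=\{\bar y_j:j\in J\},\qquad P=I\cup\{y_i:i\notin J\}.$$

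For $j\in J$, the function $\phi_j$ vanishes at $\bar y_j$ and is at least $\rho_j^R$ at every other listed point. Hence $\bar y_j$ differs from those points. The coloring ensures that it is a convex combination of them, so it is not a vertex.

Apply Lemma A.1 with cap $3R+4$, and sum over colors and types. The additive $4$ is absorbed by the term $S^{-2/m}$. This proves the first bound.

For the second, take $j\ne k$ with $d_j,d_k>0$. By (12), $\langle\nu_j,y_j-y_k\rangle\ge d_j$, and likewise for $k$. For $a,a'\in[1,2]$, it follows that

$$\|y_j+a\nu_j-y_k-a'\nu_k\|^2\ge2(d_j+d_k)\ge(\sqrt{d_j}+\sqrt{d_k})^2.$$

The open $\sqrt{d_j}$-neighborhoods of the unit segments $y_j+[1,2]\nu_j$ are thus disjoint subsets of $5B$. So $\sum_jd_j^{(m-1)/2}\le C$, and Hölder's inequality finishes the proof. ∎

### A.3 Smoothing under a cap

In this subsection and in A.5, rescale lengths so that $\sigma=1$. Neither argument uses boundedness. Let $t_j$ be the tilt in (3), and write $f_j=f_{\bar y_j,t_j}$.

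Tile space by unit cubes $Q$, and set $\Omega_Q=\sum_{i=0}^Se^{-\operatorname{dist}(y_i,Q)}$. Then $\sum_Q\Omega_Q\le Cn$. Let $Q(j)$ be the cube containing $\bar y_j$.

Let $\mathbb E_j$ denote averaging over a row $i$ drawn from the teacher for $j$. Put $w=y_i-\bar y_j$ and $G=f_j(y_i)/2-\|w\|$. By (3) and Jensen's inequality,

$$\psi_j/2-s_j=\mathbb E_jG\le\log\mathbb E_je^G\le\log(\Omega_{Q(j)}/Z_j). \tag{13}$$

*Proof of Theorem 4.2.* By (5) and Lemma A.2, it suffices to prove, in the rescaled units, that $\mathbb E\psi\le2\mathbb E\rho^R+C\log(2+R)$.

We have $s_j\le\sqrt{\psi_j}\le\psi_j/4+1$. Also, (5) gives $1+1/Z_j\le2e^{\rho_j^R/2}$. Substituting these in (13) yields

$$\psi_j\le4+2\rho_j^R+4\log\frac{2\Omega_{Q(j)}}{1+Z_j}. \tag{14}$$

Split each cube into at most $C(2+R)^m$ pieces of diameter at most $\delta=1/(1+R)$. Group the indices by type and by the piece containing $\bar y_j$.

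Take distinct $j,k$ in one group. Either $d_k=0$, or (12) gives $0\ge\langle\nu_j,y_k-\bar y_j\rangle\ge d_k/2-\delta$. In both cases $\|y_k-\bar y_j\|\le3\delta$, so $f_j(y_k)\le9\delta^2+6R\delta\le15$. Hence $1+Z_j$ is at least $c$ times the size of the group, and

$$\sum_j\frac{\Omega_{Q(j)}}{1+Z_j}\le C(2+R)^m\,n.$$

Average (14) over $j$ and use concavity of the logarithm. ∎

### A.4 The frontier

*Proof of Theorem 4.1.* **Upper bound.** Exact teachers exist and $W_1\le2$, which handles $\beta=0$. For $\beta>0$, take

$$\sigma^2=\frac{S^{-2/m}}{\log S},\qquad R=A\max\{S^{-2/m}\beta^{-1},\ S^{-2}\beta^{-(m-1)}\}.$$

Theorem 4.2 gives $\mathbb E\psi\le C(A^{-1}+A^{-1/(m-1)})R\beta$. This is at most $2R\beta$ for a large constant $A$. Then $\mathbb Eb\le\beta$, and

$$\mathbb Es\le\sqrt{2R\beta}\le C\big(S^{-1/m}+S^{-1}\beta^{-(m-2)/2}\big).$$

Conclude using (1), Lemma A.2 and $W_1\le2$.

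**Lower bound.** All episodes here are noiseless and i.i.d. For labels uniform on $B$, we have $\Pr(\min_i\|Y_i-Y\|\le r)\le Sr^m$. This gives the term $S^{-1/m}$.

For $1\le N\le S$, choose $N$ unit vectors in $\mathbb R^{m-1}$ at mutual distance at least $\delta=cN^{-1/(m-2)}$. Let $Y=\frac12(U,V)$, where $U$ is uniform on these vectors and the height $V$ is independent and uniform on $[-1,1]$. The labels lie on $N$ parallel segments. Put $h=N/(8S)$, and let $E$ be the event that:

- $|V|\le1/4$;
- the query's segment has no support label with height within $h$ of $V$;
- that segment has support labels with heights above $1/2$ and below $-1/2$.

Given a query satisfying the first condition, the second has probability $(1-1/(8S))^S\ge7/8$. Given both, the rows remain independent, and each hits either specified end region with probability at least $1/(4S)$. Using $\lfloor S/2\rfloor$ rows for each end shows that $\Pr(E)\ge c_0$ for an absolute constant $c_0>0$.

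On $E$, the target is covered. Suppose the teacher puts mass $a$ off the query's segment. Projecting onto $(U,0)$ gives $b\ge a\delta^2/4$. The remaining mass gives $W_1(F_\pi,F^*)\ge(1-a)h/2$. Therefore

$$c_0\le\frac{4\beta}{\delta^2}+\frac2h\,\mathbb E\,W_1(F_\pi,F^*).$$

Choose $N=\min\{S,\lfloor c_1\beta^{-(m-2)/2}\rfloor\}$, with $N=S$ if $\beta=0$. For small enough $c_1$, the first term on the right is at most $c_0/2$. If $N\ge1$, then $\mathbb E\,W_1\ge cN/S$, as required. If $N=0$, the second term in the theorem is $O(1/S)$ and is absorbed by the first. ∎

*Proof of Corollary 4.3.* Theorem 4.2 gives $\mathbb Ev\le CS^{-2/m}$ and $\mathbb Eb\le CS^{-2(m-1)/(m(m-2))}$. Lemma A.2 bounds $D_S$ from above.

For i.i.d. labels uniform on the unit sphere, $d\ge\frac12\min_i\|Y_i-Y\|^2$ and $\Pr(\min_i\|Y_i-Y\|\le r)\le CSr^{m-1}$. Thus $D_S\ge cS^{-2/(m-1)}$. Now apply (1), noting that

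$$\frac{2(m-1)}{m(m-2)}-\frac2{m-1}=\frac2{m(m-1)(m-2)}.\qquad∎$$

### A.5 Removing the logarithm in the plane

*Proof of Theorem 4.4(a).* Embed scalar labels in the plane, and use the notation of A.3. We prove $\sum s_j^2\le2\sum\rho_j+Cn$, with sums over covered indices, for every finite cap $R$. The constant does not depend on $R$, so letting $R\to\infty$ proves the theorem.

**Step 1: reduce to counting.** Indices with $s_j<6$ contribute at most $36n$. For each other index put $K=\lceil\log(\Omega_{Q(j)}/Z_j)\rceil$. Since $s_j\le v_j/6$, (13) gives

$$36\le s_j^2\le v_j\le3K,\qquad\mathbb E_jG\ge0,\qquad\mathbb E_je^G\le e^K. \tag{15}$$

If $Z_j\le e^{-3K/4}$, then $f_j(y_i)\ge3K/2$ for all $i\ne j$. By (4), $s_j^2\le2\rho_j$ in this case.

Sort the remaining indices into classes $J(Q,K)$ by their cube and their value of $K$. Within a class, $\Omega_Qe^{-K}\le Z_j<\Omega_Qe^{1-K}$. For a nonempty class, this implies $1<e\,\Omega_Qe^{-K/4}$. We will show that

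$$|J(Q,K)|\le CK^4(1+\Omega_Qe^{-K}). \tag{16}$$

These indices then contribute at most $C\sum_{Q,K}K^5e^{-K/4}\Omega_Q\le Cn$.

Join distinct $j,k$ in a class if $f_j(y_k)\le4$ or $f_k(y_j)\le4$. For each $j$, at most $e^2Z_j$ indices satisfy the first condition. The average degree is thus at most $C\Omega_Qe^{-K}$. By Turán's bound, a graph on $N$ vertices with average degree $D$ has an independent set of size at least $N/(1+D)$. It remains to bound every independent set by $CK^4$.

**Step 2: find distant rows near the tangent line.** From (15) and $G_+\le K+e^{G-K}$, we get $\mathbb E_j|G|\le2\mathbb E_jG_+\le2K+2$. Since $\langle t_j,w\rangle=\|w\|^2/2-\|w\|-G$ and $K\ge12$, this gives $\mathbb E_j|\langle t_j,w\rangle|\le5K$.

Cauchy–Schwarz gives $6\le s_j\le3+\sqrt{3K\Pr_j(\|w\|\ge3)}$, so $\Pr_j(\|w\|\ge3)\ge3/K$. By Markov's inequality, each of the events $\|w\|>2K$ and $|\langle t_j,w\rangle|>5K^2$ has probability at most $1/K$.

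Divide the directions into 36 equal sectors. Unit vectors in one sector are within distance $1/5$. There is then a set $X_j$ of rows, of teacher mass at least $1/(36K)$, on which $w$ lies in a single sector and

$$3\le\|w\|\le2K,\qquad|\langle t_j,w\rangle|\le5K^2.$$

Each row of $X_j$ has mass at most $e^{5K^2}/Z_j$. For any other $k$ in the class, at most $Z_ke^{-6K^2}$ rows have $f_k<-12K^2$. Their mass within $X_j$ is at most $e^{1-K^2}<1/(36K)$. So some row of $X_j$ has $f_k\ge-12K^2$, and it lies within $2K+\sqrt2$ of $y_k$. With $M=9K^2$, its displacement $w$ satisfies

$$\|w\|\ge3,\qquad|\langle t_j,w\rangle|\le M,\qquad\langle t_k,w+y_j-y_k\rangle\le M. \tag{17}$$

**Step 3: nonadjacent indices are separated.** Let $j,k$ be nonadjacent, and put $\Delta=\|y_j-y_k\|\le\sqrt2$. Then $\langle t_j,y_j-y_k\rangle>1$, and likewise for $k$. Define

$$u_j=t_j/\|t_j\|,\qquad a_j=\langle u_j,y_j-y_k\rangle>1/\|t_j\|,$$

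and define $u_k,a_k$ symmetrically. We have $a_j\le\Delta$ and $0<a_j+a_k\le\|u_k-u_j\|\Delta$. By (17), $|\langle u_j,w\rangle|\le Ma_j$ and $\langle u_k,w\rangle\le(M+1)a_k$.

Put $e_1=(u_k-u_j)/\|u_k-u_j\|$, and let $w'$ be the vector from (17) with $j,k$ exchanged. Then

$$|\langle u_j,w\rangle|\le M\Delta,\qquad\langle e_1,w\rangle\le(M+1)\Delta,\qquad\langle e_1,w'\rangle\ge-(M+1)\Delta.$$

Suppose that $u_j,u_k$ share a sector, that $X_j,X_k$ use the same sector, and that $(M+1)\Delta\le1$. The unit bisector $e_2$ of $u_j,u_k$ is orthogonal to $e_1$ and within $1/5$ of $u_j$. The unit vectors along $w$ and $w'$ are also within $1/5$. Hence both coordinates of $w/\|w\|$ in the basis $e_1,e_2$ have absolute value at most $1/3+1/5<1/\sqrt2$. This is impossible in the plane.

An independent set with at least two elements therefore splits into $36^2$ subsets whose labels are $1/(M+1)$-separated in a unit square. Its size is at most $CK^4$, which proves (16). ∎

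### A.6 Two constructions in dimension three

*Proof of Theorem 4.4(b).* Identify the probability simplex in $\mathbb R^4$ isometrically with a tetrahedron in $B$. Put $N=\lfloor\sqrt S\rfloor$ and

$$w_k=(\alpha_k,\ \alpha_k,\ 8^{-k},\ 8^{k-N-1}),\qquad k=1,\dots,N,$$

where $\alpha_k$ makes the coordinates sum to one. Give each vertex probability $1/8$ and each $w_k$ probability $1/(2N)$. Scale all labels by $\ell=\min\{1,\sigma\sqrt{(\log S)/8}\}$.

By Chernoff and union bounds, with probability at least $1-e^{-c\sqrt S}$ each vertex occurs at least $S/16$ times in the support, and each $w_k$ occurs between $1$ and $2\sqrt S$ times. On this event $Y$ is a support label. Suppose also that the query is some $w_k$, which independently has probability $1/2$.

Exactness in the third coordinate allows mass at most $1/8$ on the $w_i$ with $i<k$. The fourth coordinate gives the same bound for $i>k$. Let $a$ be the mass on copies of $w_k$. Then

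$$H(q)\le\log2+a\log(2\sqrt S)+(1-a)\log S\le\log(4S)-\tfrac a2\log S.$$

A competing exact teacher uses only the vertices and divides each vertex's mass evenly among its copies. It has $v\le2\ell^2$ and entropy at least $\log(S/16)$. Optimality of $q$ therefore gives

$$H(q)\ge\log(S/16)-\ell^2/\sigma^2\ge\log(S/16)-\tfrac18\log S.$$

For large $S$, these bounds force $a\le1/2$. At least $1/4$ of the mass then lies on vertices, each at distance at least $\ell/2$ from the query. Thus $\mathbb E\,W_1(F_\pi,F^*)\ge c\ell$. ∎

*Proof of Proposition 5.1.* Double the labels, condition on the query, and rotate so that $\Theta=0$. Assume $|V|\le1/4$, which has probability $1/4$. Put $h=\pi/S$, and describe support labels by their angle $\theta\in(-\pi,\pi]$ and height $z$.

The four patches $\{0<\pm\theta\le h,\ \pm z>1/2\}$ each have probability $1/(8S)$. The central patch $\{|\theta|\le2h,\ |z-V|\le1/4\}$ is disjoint from them and has probability $1/(2S)$. All four outer patches are occupied and the central one is empty with probability at least

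$$S(S-1)(S-2)(S-3)(8S)^{-4}(1-1/S)^{S-4}\ge c.$$

On this event, a convex combination of the four outer labels equals $(x,0,V)$ for some $x\ge\cos h$. The projection of the query $(1,0,V)$ onto the hull therefore has first coordinate at least $\cos h$. Every exact teacher satisfies $\sum_iq_i(1-\cos\theta_i)\le1-\cos h$.

By Markov's inequality, its mass on $|\theta|>2h$ is at most $(1-\cos h)/(1-\cos2h)\le1/2$. The remaining mass lies at heights more than $1/4$ from $V$. In the original units, $W_1(F_\pi,F^*)\ge1/16$ on this event. ∎

## B Scope and limitations

The results concern population optima, and no models were trained. The frontier is a worst-case statement, so an exact teacher may do well on a particular label law. The constants depend on $m$ and have not been optimized.

Labels are assumed exchangeable in fixed units. Query-local retrieval and support-fitted standardization can break this assumption and are not analyzed. Theorem 4.4(a) controls the first-moment spread $s$ on covered targets, and makes no claim about $v$. We have not shown that the factor $\log(2+R/\sigma)$ in Theorem 4.2 is sharp. It plays no role in Theorem 4.1 or Corollary 4.3.
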